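\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}
\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Sharp Threshold for Approximate Unanimity\\ in Obnoxious Distributed Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In obnoxious distributed voting, each of $k$ groups of agents in a metric space proposes one of $m$ alternatives, and one of the proposals is selected with the aim of maximizing its total distance from the agents. We study deterministic full-information mechanisms, in which all groups apply the same rule to the distances between their own members and the alternatives. It is known that the best distortion is linear in $\min\{m,k\}$ if a group of co-located agents must propose its farthest alternative. We ask what happens if the proposal only has to be within a factor $\beta$ of the farthest, and find a sharp threshold at $\beta=3$. For every fixed $\beta<3$, the best distortion is still $\Theta(\min\{m,k\})$. In the worst case over $m$, it is exactly $2k-1$ for $\beta\le 2$, and $\Theta(k)$ for $\beta=3$. For $\beta>3$, it is $4/(\beta-3)+O(1)$ in the worst case over $m$ and $k$. Without any unanimity requirement, we raise the worst-case lower bound from $3$ to $2+\sqrt5$, which separates general metrics from the line. The lower bounds use Sperner's lemma and Ramsey's theorem.
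\end{abstract}

\section{Introduction}\label{sec:intro}
The distortion of a voting mechanism measures the welfare that it loses by deciding with incomplete information~\citep{PR06,survey}. In a distributed election, information is lost even if the agents report their preferences exactly, since each district passes on only a single proposal. \citet{V24} studied this loss for \emph{obnoxious} alternatives, such as sites for a landfill, from which the agents want to be far away. If every group proposes its own optimum and the proposal backed by the most agents wins, the distortion is at most $2\min\{m,k\}-1$, where $m$ is the number of alternatives and $k$ is the number of groups. The same paper gives a matching lower bound for \emph{group-unanimous} mechanisms, in which a group of co-located agents always proposes a farthest alternative. Without this assumption, its lower bound is $3$.

The linear lower bound uses group-unanimity in a delicate way. Many groups sit next to a bad alternative and are almost indifferent among the others. Tiny differences then force them to split their votes. A mechanism that may give up even one percent of the welfare of a group can ignore these differences and escape the construction. One might therefore suspect that linear distortion is an artifact of exact optimization. We show that it is not. Distortion bounded independently of $m$ and $k$ is possible only if a group of identical agents can be made to propose an alternative that gives them \emph{less than a third} of their optimal welfare.

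\subsection{Our Model}
We use the full-information model of \citet{V24}. A set $N$ of $n$ agents and a set $A=[m]$ of alternatives lie in a metric space $d$, with co-location allowed. The agents form $k$ disjoint groups, and group $g$ has $n_g$ members. The \emph{social welfare} of $x\in A$ is $\SW(x)=\sum_{i\in N}d(i,x)$. For every $m$ and $k$, a \emph{mechanism} $M$ specifies two deterministic steps.
\begin{itemize}
\item[(1)] A local rule, common to all groups, maps the distances $(d(i,x))_{i\in g,\,x\in A}$ to a \emph{representative} $r_g\in A$.
\item[(2)] A second rule maps the ordered list of representatives and group sizes to a \emph{winner}, which must be one of the representatives.
\end{itemize}
The two steps receive no other information. In particular, they are not told the distances between alternatives. They may use the names of the alternatives in any way, and need not be monotone or invariant under scaling.

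Let $\dist_{m,k}(M)$ be the supremum of $\max_x\SW(x)/\SW(w)$ over all instances with $m$ alternatives and $k$ groups, where $w$ is the winner. We write
\[
\dist_k(M)=\sup_m\dist_{m,k}(M),\qquad \dist(M)=\sup_k\dist_k(M).
\]
For $\beta\ge1$, a mechanism is \emph{$\beta$-efficient} if every group $g$ satisfies
\begin{equation}\label{eq:beta}
\beta\sum_{i\in g}d(i,r_g)\ \ge\ \max_{x\in A}\sum_{i\in g}d(i,x).
\end{equation}
It is \emph{$\beta$-unanimous} if \eqref{eq:beta} holds whenever the agents of $g$ are co-located. Group-unanimity is the case $\beta=1$. Our upper bounds are achieved by $\beta$-efficient mechanisms, while our lower bounds need \eqref{eq:beta} only for groups with a single agent. Hence all results below hold for both notions.

\subsection{Our Contribution}
In Section~\ref{sec:approx} we determine how much can be gained by relaxing group-unanimity. Table~\ref{tab:results} lists the bounds.

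\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Mechanisms & Measure & Lower bound & Upper bound\\
\hline
$1\le\beta\le2$ & $\dist_k$ & $2k-1$ (Thm.~\ref{thm:below}) & $2k-1$ $(\ast)$\\
fixed $\beta<3$ & $\dist_{m,k}$ & $\Omega(\min\{m,k\})$ (Thm.~\ref{thm:below}) & $2\min\{m,k\}-1$ $(\ast)$\\
$\beta=3$ & $\dist_k$ & $(k-1)/2$ (Thm.~\ref{thm:above}) & $2k-1$ $(\ast)$\\
$3<\beta<1+\sqrt6$ & $\dist$ & $\frac{4}{\beta-3}+1$ (Thm.~\ref{thm:above}) & $\frac{4}{\beta-3}+\beta+2$ (Thm.~\ref{thm:upper})\\
unrestricted & $\dist$ & $2+\sqrt5$ (Thm.~\ref{thm:unrestricted}) & $9$ (Thm.~\ref{thm:upper}, $\beta=5$)\\
\hline
\end{tabular}
\caption{The best distortion of deterministic full-information mechanisms. The first four rows concern $\beta$-unanimous mechanisms. The bounds marked $(\ast)$ are due to \citet{V24}.}
\label{tab:results}
\end{table}

Our main results are the lower bounds. When the number of alternatives is unrestricted, allowing groups to lose half of their welfare does not improve the bound $2k-1$ at all, and allowing them to lose two thirds improves it by at most a constant factor. An elementary mechanism shows that the threshold $3$ is exact. It also shows that our lower bound just above the threshold is tight up to an additive constant.

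In Section~\ref{sec:unrestricted} we drop the unanimity requirement and prove that every mechanism has $\dist(M)\ge2+\sqrt5\approx4.236$. Thus the distortion $3$ that is optimal on the line cannot be achieved in general metrics.

Since a $\beta$-unanimous rule can move its ties away from any fixed instance, our hard instances depend on the mechanism. We use Sperner's lemma to find a location near which the given rule splits the votes. The main difficulty is to put this location next to an alternative that some other group proposes, and that then wins, all within one metric space.

\subsection{Related Work}
The closest work is that of \citet{V24}, and our instances have the same outline as the one in Theorem~2.3 of that paper: a few groups propose the winner, while the rest sit next to it and split their votes.

Distributed distortion was introduced by \citet{FMV20} for normalized utilities. In that setting, \citet{FV23} also prove a full-information lower bound under a unanimity assumption. Desirable alternatives in metric spaces were studied by \citet{AFV22} and \citet{Abam25}. There, constant distortion is compatible with unanimity, and ordinal mechanisms with finite distortion must in fact be unanimous~\citep{AFV22}. \citet{Abam25} handle arbitrary tie-breaking by averaging over a tournament, and Lemma~\ref{lem:blocks} below is a similar argument for larger sets.

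Two of our tools come from other areas. The use of the Sperner/KKM lemma to force many different outputs on nearly identical inputs appears in the study of list replicability~\citep{DPVV23}. The use of Ramsey's theorem to make an algorithm depend only on the relative order of names is classical~\citep{Yao81,NS95}.

\section{Approximately Unanimous Mechanisms}\label{sec:approx}

\subsection{Upper Bounds}
The mechanism {\sc Max-Weight-of-Optimal} of \citet[Theorem~2.1]{V24} is $1$-efficient and has $\dist_{m,k}\le2\min\{m,k\}-1$. This upper bound therefore holds for every $\beta$.

For $\beta>3$, put $\kappa=\frac{\beta+1}{\beta-3}$ and consider Mechanism~\ref{mech:default}. Each group proposes a fixed default alternative whenever \eqref{eq:beta} allows it. The remaining groups are all close to the default, and hence to each other, so any one of their proposals is good for all of them.

\begin{algorithm}[ht]
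\caption{\sc Default-or-Optimal}\label{mech:default}
Fix an alternative $a\in A$\;
\For{each group $g$}{
$v_g(x)\gets\frac1{n_g}\sum_{i\in g}d(i,x)$ for every $x\in A$\;
\lIf{$\beta v_g(a)\ge\max_x v_g(x)$}{$r_g\gets a$}
\lElse{$r_g\gets\arg\max_x v_g(x)$}
}
\lIf{$\sum_{g:\,r_g=a}n_g\ge\frac{\beta+1}{\beta+\kappa+2}\,n$}{$w\gets a$}
\lElse{$w\gets$ any representative other than $a$}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $\beta>3$, {\sc Default-or-Optimal} is $\beta$-efficient and has distortion at most $\kappa+\beta+1=\frac4{\beta-3}+\beta+2$.
\end{theorem}

\begin{proof}
The mechanism is $\beta$-efficient by definition. Let $o$ be an optimal alternative. Suppose that some groups, containing $qn>0$ agents in total, each satisfy $v_g(o)\le c\,v_g(w)$, where $c\ge1$. Let $X\le\SW(w)$ be the total distance of these agents from $w$. The triangle inequality gives $qn\,d(w,o)\le(c+1)X$, and thus
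\begin{equation}\label{eq:fraction}
\SW(o)\le cX+(\SW(w)-X)+(1-q)n\,d(w,o)\le\Big(\frac{c+1}{q}-1\Big)\SW(w).
\end{equation}
If $w=a$, the theorem follows by applying \eqref{eq:fraction} to the groups represented by $a$, with $c=\beta$ and $q\ge\frac{\beta+1}{\beta+\kappa+2}$.

Otherwise, $w=r_{g'}\ne a$ for some group $g'$. Let $g$ be any group with $r_g\neq a$, and put $V=\max_xv_g(x)$ and $V'=\max_x v_{g'}(x)=v_{g'}(w)$. Averaging the triangle inequality over the two groups gives
\begin{align*}
V&\le v_g(a)+v_{g'}(a)+v_{g'}(r_g)\le(V+V')/\beta+V',\\
V'&\le v_{g'}(a)+v_g(a)+v_g(w)\le(V+V')/\beta+v_g(w).
\end{align*}
The first line yields $V'\ge\frac{\beta-1}{\beta+1}V$. The second then yields $v_g(w)\ge\frac{(\beta-1)V'-V}{\beta}\ge V/\kappa$. We can therefore apply \eqref{eq:fraction} to the groups not represented by $a$, with $c=\kappa$ and $q\ge\frac{\kappa+1}{\beta+\kappa+2}$.
\end{proof}

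\subsection{Lower Bounds below the Threshold}

\begin{theorem}\label{thm:below}
Let $M$ be a $\beta$-unanimous mechanism.
\begin{itemize}
\item[(i)] If $\beta<3$, then $\dist_{m,k}(M)\ge\frac34\min\{k,\lfloor m/K\rfloor\}-1$ for all $m$ and $k$, where $K$ depends only on $\beta$.
\item[(ii)] If $\beta\le2$ and $\eta>0$, then $\dist_{m,k}(M)\ge(2-\eta)k-1$ whenever $m\ge K'k$, where $K'$ depends only on $\eta$. In particular, $\dist_k(M)\ge2k-1$.
\end{itemize}
\end{theorem}

From now on, every group has a single agent, and is described by the vector $v\in\mathbb R_{>0}^A$ of her distances from the alternatives. We denote its representative by $f(v)$. If $M$ is $\beta$-unanimous and $\alpha<1/\beta$, then
\begin{equation}\label{eq:eligible}
v(f(v))>\alpha\max_xv(x).
\end{equation}
Call two vectors $u$ and $v$ \emph{compatible} if
\[
\max_x|u(x)-v(x)|\le\min_x\big(u(x)+v(x)\big),
\]
and \emph{strictly compatible} if the inequality is strict. The next two lemmas are used in all our lower bounds.

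\begin{lemma}\label{lem:metric}
If $v_1,\dots,v_k\in\mathbb R_{>0}^A$ are pairwise compatible, there is a metric with $d(i,x)=v_i(x)$ for every agent $i\in[k]$ and every $x\in A$.
\end{lemma}

\begin{proof}
Take the shortest-path metric of the complete bipartite graph in which the edge between agent $i$ and alternative $x$ has length $v_i(x)$. Compatibility gives $v_i(x)\le v_i(y)+v_j(y)+v_j(x)$. Hence the first three edges of a path starting at an agent can be replaced by one edge without making the path longer. Repeating this shows that every edge is a shortest path.
\end{proof}

\begin{lemma}[\citealp{Sperner28,KKM29}]\label{lem:kkm}
Suppose that each point $p$ of the simplex $\{p\in\mathbb R^\ell_{\ge0}:\sum_jp_j=1\}$ is labeled by an index $j$ with $p_j>0$. Then some point lies in the closures of all $\ell$ label classes.
\end{lemma}

For a given $\alpha\in(0,1)$, let $Q_\ell=\{y\in[\alpha,1]^\ell:\max_jy_j=1\}$. The formula
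\[
\varphi(p)_j=\alpha+(1-\alpha)\frac{p_j}{\max_ip_i}
\]
maps nonzero nonnegative vectors continuously into $Q_\ell$, and $\varphi(p)_j>\alpha$ if and only if $p_j>0$. So Lemma~\ref{lem:kkm} also holds for labelings of $Q_\ell$ in which the label $j$ of $y$ always satisfies $y_j>\alpha$.

We next deal with the second step of the mechanism. Fix $2\le t\le k$. For each set $R$ of $t$ alternatives, fix a list of $k$ representatives from $R$ in which no alternative appears more than $\lceil k/t\rceil$ times. Let $W(R)\in R$ be the winner for this list. We say that $w\notin T$ \emph{beats} a set $T$ if $W(S\cup\{w\})=w$ for some $S\subseteq T$ of size $t-1$.

\begin{lemma}\label{lem:blocks}
If $r\ge1$ and $m>4r^2t$, there are disjoint nonempty sets $T_0,\dots,T_r\subseteq A$ such that, for each $i\in[r]$, every member of $T_i$ beats $T_{i-1}$.
\end{lemma}

\begin{proof}
In any set $X$, at most $t-1$ members $w$ fail to beat $X\setminus\{w\}$. Indeed, if $R$ consisted of $t$ such members, then $W(R)$ would give a contradiction.

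Let $s=2rt$, so that $s<m/(2r)$. Given $P\subseteq A$ with $|P|>s$, choose a uniformly random $s$-element set $T\subset P$ and a uniformly random $w\in P\setminus T$. Conditioning on $T\cup\{w\}$ shows that $w$ fails to beat $T$ with probability at most $\frac{t-1}{s+1}<\frac1{2r}$. Hence, for some $T$, the set $P'$ of members of $P\setminus T$ that beat $T$ satisfies
\[
|P'|\ge|P|-s-\frac m{2r}>|P|-\frac mr.
\]
Start from $P_0=A$ and apply this step to $P_i$ to obtain $T_i$ and $P_{i+1}$, for $i=0,\dots,r-1$. This is possible because $|P_i|\ge m/r>s$ for $i<r$. Finally, $P_r$ is nonempty, and we set $T_r=P_r$.
\end{proof}

We now consider an agent whose distances from $T_0,\dots,T_r$ increase in steps. Whichever alternative she proposes, the other groups can be placed next to it so that they split their votes within the preceding set.

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Choose $\alpha$ with $1/3<\alpha<\min\{1/2,1/\beta\}$, and an integer $r\ge2$ such that $\delta=\alpha/(r-1)$ is at most $3-1/\alpha$. Define
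\[
\tau_0=\alpha,\qquad \tau_i=1-\alpha+(i-1)\delta\ \text{ for } i\in[r],\qquad\theta=\min_{i\in[r]}\frac{\tau_{i-1}}{\tau_i}.
\]
Then $\tau_0<\dots<\tau_r=1$ and $\theta>1/2$. We will show that
\begin{equation}\label{eq:main}
\dist_{m,k}(M)\ge(1+\theta)\frac{k}{\lceil k/t\rceil}-1\qquad\text{whenever $2\le t\le k$ and $m>4r^2t$.}
\end{equation}

\medskip\noindent{\bf The groups that propose the winner.}
Take the sets of Lemma~\ref{lem:blocks}. Let $u$ equal $\tau_i$ on $T_i$ for each $i$, and $\alpha$ on all other alternatives. By \eqref{eq:eligible}, $w=f(u)$ lies in $T_i$ for some $i\ge1$. Choose $S\subseteq T_{i-1}$ of size $t-1$ with $W(S\cup\{w\})=w$. Put $\sigma=\tau_i$, $\tau=\tau_{i-1}$ and $C=\sigma+\tau\in[1,2]$. We have
\begin{equation}\label{eq:step}
1-\alpha C\le\sigma\le\alpha(1+C).
\end{equation}
The left inequality holds since $C\ge1$ and $\sigma\ge1-\alpha$. For $i=1$, the right inequality reads $1-\alpha\le2\alpha$. For $i\ge2$, it follows from
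\[
\alpha(1+C)-\sigma=\alpha-\alpha\delta-(1-2\alpha)\sigma\ge3\alpha-1-\alpha\delta\ge0.
\]

\medskip\noindent{\bf The groups that split their votes.}
Let $0<\eps<\alpha$. For $y\in Q_{t-1}$, with coordinates indexed by $S$, define
\[
z_y(x)=\begin{cases}Cy_x&\text{if }x\in S,\\ \eps&\text{if }x=w,\\ \alpha C&\text{otherwise.}\end{cases}
\]
We claim that $|u(x)-z_y(x)|\le\sigma\le u(x)+z_y(x)$ for all $x$, so that $z_y$ is compatible with $u$. This is clear for $x=w$. For $x\ne w$, we have $u(x)\in[\alpha,1]$ and $z_y(x)\ge\alpha C$, so \eqref{eq:step} bounds both the sum and $u(x)-z_y(x)$. Finally, $z_y(x)-u(x)$ is at most $C-\tau=\sigma$ on $S$, and at most $\alpha C-\alpha\le\alpha\le\sigma$ elsewhere.

By \eqref{eq:eligible}, $f(z_y)$ is an alternative $x\in S$ with $y_x>\alpha$. Let $y^*$ be the point given by Lemma~\ref{lem:kkm} for this labeling. For each $x\in S$, choose a vector $z^x$ of the form $z_y$ with $f(z^x)=x$ and $\|z^x-z_{y^*}\|_\infty\le\eps$. These vectors are pairwise compatible, since their entries are at least $\eps$ and differ by at most $2\eps$.

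\medskip\noindent{\bf The instance.}
Consider the list fixed for $S\cup\{w\}$, and let $q\le\lceil k/t\rceil$ be the number of times $w$ occurs in it. Use the vector $u$ for each occurrence of $w$, and $z^x$ for each occurrence of $x\in S$. By Lemma~\ref{lem:metric} this is a valid instance, and its winner is $w$. For $o\in S$ with $y^*_o=1$, we get
\[
\frac{\SW(o)}{\SW(w)}\ge\frac{(k-q)(C-\eps)+q\tau}{(k-q)\eps+q\sigma}.
\]
As $\eps\to0$, the right-hand side tends to $(1+\tau/\sigma)k/q-1$, which proves \eqref{eq:main}.

For (i), take $K=5r^2$ and $t=\min\{k,\lfloor m/K\rfloor\}$. The statement is trivial if $t\le1$. Otherwise, it follows from \eqref{eq:main}, since $\theta>1/2$ and $\lceil k/t\rceil\le2k/t$. For (ii), we may assume $k\ge2$. Since $\theta\ge\min\{\frac{\alpha}{1-\alpha},1-2\delta\}$, we can make $\theta\ge1-\eta$ by choosing $\alpha$ close to $1/2$ and $r$ large. Now take $K'=5r^2$ and $t=k$.
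\end{proof}

\subsection{Lower Bounds at and above the Threshold}\label{sec:above}
For $k\ge2$ and $\eps\ge0$, define
\[
\Lambda_k(\eps)=\Big(\eps+\frac2{k-1}\Big)^{-1}.
\]

\begin{theorem}\label{thm:above}
Let $3\le\beta<1+\sqrt6$ and $k\ge2$. Every $\beta$-unanimous mechanism $M$ satisfies $\dist_k(M)\ge\Lambda_k\big(\frac{\beta-3}{\beta+1}\big)$. In particular, $\dist_k(M)\ge\frac{k-1}2$ if $\beta=3$, and $\dist(M)\ge\frac{\beta+1}{\beta-3}$ if $3<\beta<1+\sqrt6$.
\end{theorem}

The previous construction fails here at its first step, which needs $1-\alpha\le2\alpha$. To repair it, we must move some alternatives so far from the vote-splitting groups that these groups are allowed to propose them. We will show that a mechanism with low distortion still splits the votes. For this we need to exchange the roles of alternatives, so we first remove the dependence of the mechanism on their names. Lemmas~\ref{lem:ramsey}--\ref{lem:spacers} hold for any $\beta\ge1$, any $\beta$-unanimous mechanism $M$, and any fixed $k\ge2$.

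A \emph{pattern} of length $\ell$ is a tuple $\pi=(b;a_1,\dots,a_\ell)$ of positive numbers with $\beta b<\max_ja_j$. We call $b$ its \emph{background} and $a_1,\dots,a_\ell$ its \emph{entries}. Multiplying a pattern by a scalar multiplies both the background and the entries. For $X=\{x_1<\dots<x_\ell\}\subseteq[m]$, let $\pi[X]$ be the vector with value $a_j$ at $x_j$ and value $b$ outside $X$. By $\beta$-unanimity, $f(\pi[X])\in X$.

\begin{lemma}\label{lem:ramsey}
There are an index $j^*\in[k]$ and a function $J$, assigning to each pattern one of its positions, with the following property. For every finite set $F$ of patterns and every positive integer $h$, there are an $m$ and a set $H\subseteq[m]$ of size $h$ such that, with $m$ alternatives and $k$ groups:
\begin{itemize}
\item[(a)] for every $\pi\in F$ and every $X\subseteq H$ whose size is the length of $\pi$, the representative $f(\pi[X])$ is the $J(\pi)$-th smallest member of $X$;
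\item[(b)] if the representatives of $k$ single-agent groups form an increasing list $x_1<\dots<x_k$ in $H$, then the winner is $x_{j^*}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z(F,h)$ be the set of pairs $(j^*,J)$ for which suitable $m$ and $H$ exist. For each $\pi\in F$, color the sets $X\subseteq[m]$ of the corresponding size by the rank of $f(\pi[X])$ in $X$. Also color the $k$-element sets by the rank of the winner of their increasing list. The number of colorings, the numbers of colors and the sizes of the colored sets do not depend on $m$. By the finite Ramsey theorem~\citep{Ramsey30}, for large $m$ there is an $h$-element set on whose subsets each of these colorings is constant. Hence $Z(F,h)\neq\varnothing$.

The space of all pairs $(j^*,J)$ is a product of finite sets, and is therefore compact. Each $Z(F,h)$ is closed, since membership depends on finitely many coordinates. Moreover, $Z(F\cup F',\max\{h,h'\})\subseteq Z(F,h)\cap Z(F',h')$. So all the sets $Z(F,h)$ have a common point.
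\end{proof}

Fix such a pair $(j^*,J)$. By (a), the entry selected by $J$ is always at least $1/\beta$ times the largest entry. Position $j$ is \emph{attainable} in $\pi$ if $\pi$ is a limit of patterns $\pi'$ of the same length with $J(\pi')=j$. In particular, $J(\pi)$ is attainable in $\pi$.

Since only the order of the alternatives matters now, it is convenient to name them by rational numbers. A \emph{placement} of $\pi$ on a \emph{support} $\{x_1<\dots<x_\ell\}\subset\mathbb Q$ is the function on $\mathbb Q$ with value $a_j$ at $x_j$ and value $b$ elsewhere. The point $x_j$ is attainable in the placement if position $j$ is attainable in $\pi$. Compatibility of placements is defined as for vectors.

\begin{lemma}\label{lem:split}
Let $u$ and $z$ be strictly compatible placements, and let $C=\max_xz(x)$. Suppose that $w$ is attainable in $u$, and that at least $k$ points on each side of $w$ are attainable in $z$. If $z(w)\le\eps C$ and $u(w)\le2C$, then $\dist_k(M)\ge\Lambda_k(\eps)$.
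\end{lemma}

\begin{proof}
Choose $x_1<\dots<x_k$ such that $x_{j^*}=w$ and all the other $x_j$ are attainable in $z$. Perturb $u$, keeping its support, to a placement $v_{j^*}$ in which $J$ selects $w$. For $j\ne j^*$, perturb $z$ in the same way to a placement $v_j$ in which $J$ selects $x_j$. If the perturbations are small enough, $v_1,\dots,v_k$ are pairwise compatible, because $z$ is strictly compatible both with $u$ and with itself.

Apply Lemma~\ref{lem:ramsey} to these $k$ patterns, with $h$ the size of the union of the supports of $u$ and $z$. Identify this union with $H$ in increasing order, and give the alternatives outside $H$ the background values. The resulting $k$ vectors are pairwise compatible, so they form an instance by Lemma~\ref{lem:metric}. Its representatives are $x_1,\dots,x_k$ by (a), and its winner is $w$ by (b). Comparing $w$ with an alternative at which $z$ equals $C$, and letting the perturbations tend to zero, we obtain
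\[
\dist_k(M)\ge\frac{(k-1)C}{(k-1)z(w)+u(w)}\ge\Lambda_k(\eps).\qedhere
\]
\end{proof}

Write $\lambda^{(s)}$ for $s$ consecutive entries equal to $\lambda$. Given $0<\eps\le\alpha<1/\beta$, $C>0$ and $s\ge1$, consider the patterns
\[
\pi(y,\lambda)=C\cdot\big(\alpha;\ y_1,\dots,y_k,\ \lambda^{(s)},\ \eps,\ \lambda^{(s)},\ y_{k+1},\dots,y_{2k}\big),\qquad y\in Q_{2k},\ \lambda\in[\alpha,1].
\]
We call the $2k$ positions holding $y$ \emph{outer}, the $2s$ positions holding $\lambda$ \emph{spacers}, and the remaining position the \emph{center}.

\begin{lemma}\label{lem:spacers}
Suppose that $\dist_k(M)<\Lambda_k(\eps)$, and let $\alpha<\mu\le\min\{2\alpha,1\}$. For every $C>0$ and $s\geq1$, there is a $y\in Q_{2k}$ such that all outer positions are attainable in $\pi(y,\mu)$.
\end{lemma}

\begin{proof}
We label the simplex with coordinates $p_0,p_1,\dots,p_{2k}$. Points with $p_0>1/2$ get label $0$. For any other point $p$, let
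\[
y(p)=\varphi(p_1,\dots,p_{2k}),\qquad\lambda(p)=\alpha+2p_0(\mu-\alpha).
\]
The entry that $J$ selects in $\pi(y(p),\lambda(p))$ exceeds $\alpha C$, so it is not the center. If it is the $j$-th outer entry, then $p_j>0$, and we label $p$ by $j$. If it is a spacer, then $p_0>0$, and we label $p$ by $0$.

Let $p^*$ be the point given by Lemma~\ref{lem:kkm}. It is a limit of points with label $1$, so $p_0^*\le1/2$. Put $y=y(p^*)$ and $\lambda=\lambda(p^*)$. By continuity, all outer positions are attainable in $\pi(y,\lambda)$. If $p_0^*=1/2$, then $\lambda=\mu$ and we are done.

Suppose instead that $p_0^*<1/2$. Then $J$ selects a spacer at all nearby points with label $0$, so some spacer is attainable as well. Let $u$ be a placement of $\pi(y,\lambda)$, with this spacer at $w$ and the center at $w'$. Construct a second placement $z$ of the same pattern as follows. Keep the outer entries where they are in $u$, put the center at $w$, put one spacer at $w'$, and put all other spacers outside the support of $u$. This can be done in the required order, since there are spacers on both sides of the center.

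At every point, the two values of $u/C$ and $z/C$ are, in some order,
\[
(y_j,y_j),\qquad(\alpha,\alpha),\qquad(\lambda,\alpha),\qquad\text{or}\qquad(\lambda,\eps).
\]
All differences are at most $\lambda-\eps$, and all sums are at least $\min\{2\alpha,\lambda+\eps\}>\lambda-\eps$. So $u$ and $z$ are strictly compatible. Since $z(w)=\eps C$ and $u(w)\le C$, Lemma~\ref{lem:split} gives $\dist_k(M)\ge\Lambda_k(\eps)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Suppose that the bound fails. Then $\dist_k(M)<\Lambda_k(\eps)$ for some $\eps$ with $\frac{\beta-3}{\beta+1}<\eps<\frac14$. Choose $\gamma<\alpha<1/\beta$, with $\gamma$ so close to $1/\beta$ that
\begin{equation}\label{eq:gamma}
\gamma>\frac1{1+\sqrt6}\qquad\text{and}\qquad\eps>\frac{1-3\gamma}{1+\gamma}.
\end{equation}
In particular, $\eps<1/4<\gamma<\alpha<1/3$. For $\tau\in[\alpha,1]$, define
\[
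C(\tau)=\frac{\tau+\gamma}{1-\gamma},\qquad\Delta(\tau)=C(\tau)-\tau=\gamma\big(1+C(\tau)\big).
\]
Then $1/2<C(\tau)<2$ and $\Delta(\tau)<1$. By the first inequality in \eqref{eq:gamma},
\begin{equation}\label{eq:reach}
\Delta(\tau)+2\gamma C(\tau)=\gamma+3\gamma C(\tau)\ge\gamma+\frac{6\gamma^2}{1-\gamma}\ge1.
\end{equation}

The function $\psi(\tau)=\Delta(\tau)+\eps C(\tau)$ is affine with slope $\frac{\gamma+\eps}{1-\gamma}<1$. The second inequality in \eqref{eq:gamma} says that $\psi(1)>1$. Hence $\psi(\tau)-\tau\ge\psi(1)-1>0$ on $[\alpha,1]$. The sequence $\tau_0=\alpha$, $\tau_i=\min\{1,\psi(\tau_{i-1})\}$ therefore increases strictly until it reaches $\tau_r=1$ for some finite $r$. Let $u$ be a placement of the pattern
\[
\big(\alpha;\ \tau_0^{(k)},\dots,\tau_{r-1}^{(k)},\ 1,\ \tau_{r-1}^{(k)},\dots,\tau_0^{(k)}\big),
\]
and let $w$ be the point selected by $J$. Then $u(w)=\tau_i$ for some $i\ge1$. Writing $\sigma=\tau_i$, $\tau=\tau_{i-1}$, $C=C(\tau)$ and $\Delta=\Delta(\tau)$, we have
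\begin{equation}\label{eq:sigma}
\Delta\le\sigma\le\Delta+\eps C.
\end{equation}

Apply Lemma~\ref{lem:spacers} with this $C$, with $\mu=2\gamma$, and with $s$ equal to the length of the pattern of $u$. Let $z$ be the following placement of the resulting pattern. Its outer entries lie on the two blocks $\tau^{(k)}$ of $u$, and its center lies at $w$. Its spacers cover all other support points of $u$ between these two blocks, and the surplus spacers lie at new points between the blocks.

At $w$, we have $u+z>\Delta$ by \eqref{eq:sigma}. At every other point, $u+z\ge\alpha(1+C)>\Delta$. We next check that $|u-z|\le\Delta$ everywhere.
\begin{itemize}
\item At $w$, we have $u-z=\sigma-\eps C\in[0,\Delta]$, by \eqref{eq:sigma} and $\eps C\le\Delta$.
\item At an outer point, $u=\tau$ and $z\in[\alpha C,C]$. So $z-u\le C-\tau=\Delta$ and $u-z\le\sigma-\eps C\le\Delta$.
\item At a spacer, $u\in[\alpha,1]$ and $z=2\gamma C$. So $u-z\le\Delta$ by \eqref{eq:reach}, and $z-u\le\gamma(2C-1)\le\Delta$ because $C<2$.
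\item At any other point, $u\in[\alpha,\tau]$ and $z=\alpha C\le2\gamma C$. So $u-z\le\sigma-\eps C\le\Delta$ and $z-u\le\gamma(2C-1)\le\Delta$.
\end{itemize}
Thus $u$ and $z$ are strictly compatible. The $k$ outer points on each side of $w$ are attainable in $z$, while $z(w)=\eps C$ and $u(w)\le1\le2C$. Lemma~\ref{lem:split} gives $\dist_k(M)\ge\Lambda_k(\eps)$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $D(\beta)$ be the infimum of $\dist(M)$ over all $\beta$-unanimous mechanisms. Then $D(\beta)=\infty$ for $\beta\le3$, and $D(\beta)=\frac4{\beta-3}+O(1)$ for $\beta>3$, where the additive term is bounded by an absolute constant.
\end{corollary}

\begin{proof}
The function $D$ is non-increasing, and $D(3)=\infty$ by Theorem~\ref{thm:above}. For $3<\beta<1+\sqrt6$, Theorems~\ref{thm:upper} and~\ref{thm:above} give $1\le D(\beta)-\frac4{\beta-3}\le\beta+2$. For $\beta\ge1+\sqrt6$, both $D(\beta)\le D(1+\sqrt6)$ and $\frac4{\beta-3}$ are bounded.
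\end{proof}

\section{Unrestricted Mechanisms}\label{sec:unrestricted}
We now place no requirement on the representatives. The best previous lower bound in this case is $3$, and it is tight for two alternatives and for the line~\citep{V24}.

\begin{theorem}\label{thm:unrestricted}
Every deterministic full-information mechanism $M$ satisfies $\dist(M)\ge2+\sqrt5$.
\end{theorem}

Throughout this section, suppose for contradiction that $\dist(M)\le\beta$ for some $\beta$ with $4\le\beta<2+\sqrt5$. Instances made of $k$ copies of one group show that $M$ is $\beta$-unanimous. Choose $\gamma$ and $\alpha$ with
\[
\sqrt5-2<\gamma<\alpha<1/\beta,
\]
and note that $1/5<\alpha<1/4$. Fix $k$ so large that $\Lambda_k(\alpha)>\beta$. We use the patterns and placements of Section~\ref{sec:above} for this $k$. No two placements can then satisfy the hypotheses of Lemma~\ref{lem:split} with $\eps=\alpha$.

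We first find patterns in which all positions are attainable and all but $2k$ entries are close to the maximum.

\begin{lemma}\label{lem:flat}
For every $\ell\ge1$ and $C>0$, there is a $y\in Q_\ell$ such that all positions of the pattern $C\cdot(\alpha;y_1,\dots,y_\ell)$ are attainable, and $y_j\ge3\alpha$ for all $k<j\le\ell-k$.
\end{lemma}

\begin{proof}
Label each $y\in Q_\ell$ by the position $j$ that $J$ selects in $C\cdot(\alpha;y_1,\dots,y_\ell)$. Then $y_j>\alpha$, so Lemma~\ref{lem:kkm} gives a $y$ for which all positions are attainable.

Suppose that $y_j<3\alpha$ for some $k<j\le\ell-k$. Let $u$ be a placement of this pattern with its $j$-th entry at $w$. Obtain $z$ by moving that entry to a nearby point outside the support of $u$. All differences between $u$ and $z$ are at most $(y_j-\alpha)C<2\alpha C$, and all sums are at least $2\alpha C$. Moreover, $z(w)=\alpha C$ and $u(w)\le C$, and at least $k$ points on each side of $w$ are attainable in $z$. So Lemma~\ref{lem:split} applies with $\eps=\alpha$, a contradiction.
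\end{proof}

To finish, we align two such patterns of different scales so that their large entries coincide, except for a few. One of the exceptions will be the winner.

\begin{proof}[Proof of Theorem~\ref{thm:unrestricted}]
Divide $[3\alpha,1]$ into finitely many intervals of length at most $\alpha-\gamma$. Let $u$ be a placement of a pattern from Lemma~\ref{lem:flat} with scale $1$. If the pattern is long enough, one of the intervals contains at least $4k+1$ of its entries. Mark $4k+1$ points holding such entries, and let $\sigma\in[3\alpha,1]$ be the left endpoint of the interval. Define $C$ by
\[
\sigma=\gamma(1+2C),\qquad\text{so that}\qquad1<C\le\frac{1-\gamma}{2\gamma}.
\]
Let $X=\{x:u(x)\ge\sigma\}$. This is a finite set that contains the marked points.

Apply Lemma~\ref{lem:flat} again, with scale $C$ and length $|X|-1$. Call an entry of the resulting pattern \emph{large} if it is at least $\alpha(2+C)$. Since $3\alpha C\ge\alpha(2+C)$, at most $2k$ entries are not large. The number of large entries is thus $|X|-e$ for some $1\le e\le2k+1$. Remove from $X$ any $e$ of the middle $2k+1$ marked points, and let $w$ be one of the removed points. The remaining set $X'$ has at least $k$ points on each side of $w$. Let $z$ be a placement of the second pattern that has its large entries on $X'$ and its other entries outside the support of $u$.

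Put $\Delta=\alpha(1+C)$. We have $u+z\ge\Delta$ everywhere, and we claim that $|u-z|<\Delta$ everywhere.
\begin{itemize}
\item On $X'$, we have $u\in[\sigma,1]$ and $z\in[\alpha(2+C),C]$. Here $u-z<\Delta$, because $\alpha(3+2C)>5\alpha>1$. For the other direction, $\gamma>\sqrt5-2$ implies $(1-3\gamma)(1-\gamma)<4\gamma^2$, and hence $(1-3\gamma)C<2\gamma$. Therefore
\[
z-u\le C-\gamma(1+2C)<\gamma(1+C)<\Delta.
\]
\item On the rest of the support of $z$, we have $u=\alpha$ and $\alpha C\le z<\alpha(2+C)$. So $0\le z-u<\Delta$.
\item Outside the support of $z$, we have $z=\alpha C$, so $z-u<\Delta$. Such a point is either marked or outside $X$, and thus $u\le\sigma+\alpha-\gamma=\alpha+2\gamma C<\alpha+2\alpha C$. So $u-z<\Delta$.
\end{itemize}
Hence $u$ and $z$ are strictly compatible. The point $w$ is attainable in $u$, and all points of $X'$ are attainable in $z$. Finally, $z(w)=\alpha C$ and $u(w)\le1\le2C$. Lemma~\ref{lem:split} gives $\dist_k(M)\ge\Lambda_k(\alpha)>\beta$, a contradiction.
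\end{proof}

\section{Conclusion}
Deterministic full-information $\beta$-unanimous mechanisms can have distortion bounded independently of $m$ and $k$ exactly when $\beta>3$, and the best bound is then $4/(\beta-3)$ up to an additive constant. Several questions remain open. We have not determined the best distortion of unrestricted mechanisms, which lies between $2+\sqrt5$ and $9$. Theorem~\ref{thm:below} needs only linearly many alternatives, whereas Theorems~\ref{thm:above} and~\ref{thm:unrestricted} use a number of alternatives given by Ramsey's theorem. In particular, we do not know how the distortion grows with $m$ at $\beta=3$. Finally, our lower bounds choose the distances between the alternatives as part of the instance, and use the fact that all groups follow the same rule. The threshold may be different if these distances are public, or if different groups may follow different rules.

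\begin{thebibliography}{99}

\bibitem[Abam et~al.(2025)]{Abam25}
M.~A. Abam, D.~Kareshki, M.~Nilipour, M.~H. Paydar, and M.~Seddighin.
Tight bounds on the distortion of randomized and deterministic distributed voting.
arXiv:2509.17134, 2025.

\bibitem[Anshelevich et~al.(2021)]{survey}
E.~Anshelevich, A.~Filos-Ratsikas, N.~Shah, and A.~A. Voudouris.
Distortion in social choice problems: The first 15 years and beyond.
In \emph{IJCAI}, 2021.

\bibitem[Anshelevich et~al.(2022)]{AFV22}
E.~Anshelevich, A.~Filos-Ratsikas, and A.~A. Voudouris.
The distortion of distributed metric social choice.
\emph{Artificial Intelligence}, 308, 2022.

\bibitem[Dixon et~al.(2023)]{DPVV23}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran.
List and certificate complexities in replicable learning.
arXiv:2304.02240, 2023.

\bibitem[Filos-Ratsikas et~al.(2020)]{FMV20}
A.~Filos-Ratsikas, E.~Micha, and A.~A. Voudouris.
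The distortion of distributed voting.
\emph{Artificial Intelligence}, 286, 2020.

\bibitem[Filos-Ratsikas and Voudouris(2023)]{FV23}
A.~Filos-Ratsikas and A.~A. Voudouris.
Revisiting the distortion of distributed voting.
arXiv:2301.03279, 2023.

\bibitem[Knaster et~al.(1929)]{KKM29}
B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz.
Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe.
\emph{Fundamenta Mathematicae}, 14:132--137, 1929.

\bibitem[Naor and Stockmeyer(1995)]{NS95}
M.~Naor and L.~Stockmeyer.
What can be computed locally?
\emph{SIAM Journal on Computing}, 24(6):1259--1277, 1995.

\bibitem[Procaccia and Rosenschein(2006)]{PR06}
A.~D. Procaccia and J.~S. Rosenschein.
The distortion of cardinal preferences in voting.
In \emph{Cooperative Information Agents}, pages 317--331, 2006.

\bibitem[Ramsey(1930)]{Ramsey30}
F.~P. Ramsey.
On a problem of formal logic.
\emph{Proceedings of the London Mathematical Society}, 30:264--286, 1930.

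\bibitem[Sperner(1928)]{Sperner28}
E.~Sperner.
Neuer Beweis f\"ur die Invarianz der Dimensionszahl und des Gebietes.
\emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, 6:265--272, 1928.

\bibitem[Voudouris(2024)]{V24}
A.~A. Voudouris.
Metric distortion of obnoxious distributed voting.
arXiv:2412.11492, 2024.

\bibitem[Yao(1981)]{Yao81}
A.~C. Yao.
Should tables be sorted?
\emph{Journal of the ACM}, 28(3):615--628, 1981.

\end{thebibliography}
\end{document}
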